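\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\FP}{\mathcal{FP}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Optimal Stopping and Higher Rank Signatures]
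{Optimal Stopping and Higher Rank Signature Regression: an Elementary Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Horvath, Lemercier, Liu, Lyons and Salvi showed that the value of a discrete--time Optimal Stopping Problem can be estimated consistently from sample paths by Distribution Regression on rank $2$ signatures, and that the estimator is computed from two--dimensional linear PDEs. Their argument draws on the equivalence of adapted topologies, a Stone--Weierstrass theorem for the strict topology and the learning theory of vector--valued kernels. We give a self--contained proof which uses none of these. Continuity of the value follows from one bound on the Bellman residual. Consistency follows from two matrix inequalities, because the conditional expectations are only ever needed at the sample paths. We obtain one sequence of estimators which is consistent for all models at once, and we also cover general filtrations.
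\end{abstract}

\maketitle

\section{Introduction}

The signature $S(x)$ of a path $x$ is the sequence of its iterated integrals \cite{Che54}. Once time is added as a coordinate, linear functionals of $S(x)$ approximate every continuous function $f$ on a compact set of paths. Hence
$$
\E[f(X)]\approx\langle \ell,\E[S(X)]\rangle ,
$$
and the price of a European claim can be learnt, as a function of the model, by regression on expected signatures \cite{LSD21}.

The price of an American claim is the value of an Optimal Stopping Problem (OSP),
$$
v(\X)=\sup\{\E[\gamma(X_\tau)]:\tau\text{ a stopping time}\},
$$
where $\X$ stands for the process $X$ together with its filtration. This function is not weakly continuous in the law of $X$. Horvath, Lemercier, Liu, Lyons and Salvi \cite{HLLLS23} therefore replace the expected signature by its rank $2$ version from \cite{BLO23},
\begin{equation}\label{eq:Phi}
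\Phi(\X)=\E\big[S\big(t\mapsto \E[S(X)\,|\,\cF_t]\big)\big],
\end{equation}
and regress on a Gaussian kernel in the distance $D(\X,\Y)=\|\Phi(\X)-\Phi(\Y)\|$. Their main result \cite[Proposition 1.1]{HLLLS23} is that this yields consistent estimators of $v$ which can be computed from linear PDEs. It rests on a density theorem for the Gaussian kernel \cite[Theorem 2.14]{HLLLS23}.

In this paper we prove both results from first principles. Three steps account for the simplification.
\begin{enumerate}
\item \textbf{Continuity from the Bellman residual:} Insert continuous functions into the Bellman equation. The $L^1$ residual bounds the error in the value, and it contains no nested conditional expectation, so it is continuous for extended weak convergence. At a process with natural filtration it can be made arbitrarily small.
\item \textbf{Regression at the sample paths only:} On the sample, ridge regression is multiplication by a matrix of norm at most one. It therefore suffices to test its consistency on pure noise and on linear functionals of the signature, and each case is one inequality.
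\item \textbf{One approximation lemma:} A weighted average extends the target function to the whole feature space. Approximating this average gives the density theorem and the estimator by the same argument.
\end{enumerate}
The outcome is the following form of \cite[Proposition 1.1]{HLLLS23}, whose proof closes Appendix \ref{app:proofs}. Here $\widehat D(\bx,\by)$ is an empirical version of $D$, computed from two samples of paths as in Section \ref{sec:estimation}.

\begin{proposition}\label{prop:main}
Fix a finite time grid $I$, a compact set $\cK\subset\R^d$, a bounded continuous payoff $\gamma$ and $\sigma>0$. For each $m\ge1$ there are finitely many numbers $a_{m,j}$ and samples $\by_{m,j}\in(\cK^I)^m$ such that the estimators
\begin{equation}\label{eq:vhat}
\hat v_m(\bx)=\sum_j a_{m,j}\exp\big(-\sigma^2\widehat D(\bx,\by_{m,j})^2\big),\qquad \bx=(x^1,\dots,x^m)\in(\cK^I)^m,
\end{equation}
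have the following properties.
\begin{enumerate}
\item Let $\X$ be any $\cK$--valued process with its natural filtration, and let $x^1,\dots,x^m$ be independent copies of $X$. Then $\hat v_m(\bx)\to v(\X)$ in probability as $m\to\infty$.
\item Evaluating $\hat v_m$ reduces to matrix operations and two finite families of two--dimensional linear PDEs. The coefficients of the first family are Euclidean inner products of path increments. Those of the second are obtained from the solutions of the first by matrix operations.
\end{enumerate}
\end{proposition}

In \cite{HLLLS23} the kernel expansion is chosen for a given $\X$ and a given accuracy, whereas here it does not depend on $\X$. In both papers its coefficients come from an existence argument. Our $\widehat D$ follows the algorithm of \cite{SLL21} and \cite[Section 3.4]{HLLLS23} with one added step, a projection onto a ball; see Remark \ref{rem:clip}.

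Let us compare with the earlier proofs. Continuity of $v$ goes back to Aldous \cite{Ald81}; see also \cite{CT07}. In discrete time it is part of the theorem of Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder \cite{BBBE20}, whose proof passes through the information topology and the adapted Wasserstein distance. The shortest proof of that theorem known to us, by Pammer \cite{Pam22}, relies on the compactness theorem for filtered processes in \cite{BBP21}. The density theorem in \cite{HLLLS23} combines \cite{BBBE20} and \cite{BBP21} with the universality theorem of Christmann and Steinwart \cite{CS10} and with Giles' theorem \cite{Gil71}. The statistical step is quoted there from \cite{SLL21}, and builds on the vector--valued regression theory of Park and Muandet \cite{PM20a,PM20b}. We assume none of these results. Our tools are the classical Stone--Weierstrass theorem, the density of continuous functions in $L^p$, the Snell envelope and weak convergence on compact metric spaces.

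Many of the ingredients are borrowed. Residual bounds and backward propagation of errors are standard in approximate dynamic programming \cite{WB93,TVR01}, and approximation by continuous functions is a familiar step in stability proofs for OSP \cite{CT07}. Our two matrix inequalities are the usual bias and variance bounds for ridge regression with fixed design \cite{Bac24}, and the reduction to a dense class follows the pattern of Stone's theorem \cite{Sto77}. The weighted average is of Nadaraya--Watson type, as used for Distribution Regression in \cite{PRSW13}. Theorem \ref{thm:metric} is due to Bonnier, Liu and Oberhauser \cite{BLO23}, the PDE to \cite{SCFLY21} and Lemma \ref{lem:gauss} essentially to \cite{CS10}. For these three, and for the classical facts on signatures and mean embeddings, we include the short known arguments so that the proof is complete. What we contribute is the route through steps (1)--(3).

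\medskip
\noindent\textbf{Outline:} Section \ref{sec:background} proves the continuity of $v$ and states the density theorem. Section \ref{sec:algorithm} constructs $\widehat D$ and reduces it to PDEs, and Section \ref{sec:summary} concludes. Appendices \ref{app:signature} and \ref{app:features} treat signatures and feature maps, Appendix \ref{app:general} treats general filtrations, and Appendix \ref{app:proofs} contains the remaining proofs.

\section{Theoretical Background}\label{sec:background}

We use the following notation.
\begin{itemize}
\item $I=\{0=t_0<\dots<t_N=T\}$ with $N\ge1$. We write $x_k$ and $\cF_k$ for $x_{t_k}$ and $\cF_{t_k}$, and put $x_{\le k}=(x_0,\dots,x_k)$. Stopping times take values in $I$.
\item $\FP$ is the class of filtered processes $\X=(\Omega,\cF,(\cF_k),\PP,X)$, where $X$ is adapted and takes values in the nonempty compact set $\cK$. The subclass with $\cF_k=\sigma(X_{\le k})$ for all $k$ is $\Lambda$.
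\item For a compact metric space $\cZ$, the space $\cP(\cZ)$ of probability measures carries the weak topology, which is compact and metrizable. We write $\mu(f)=\int f\,d\mu$.
\item Hilbert spaces are real and separable, and integrals in them are Bochner integrals.
\item The strict topology on bounded continuous functions is given by the seminorms $g\mapsto\sup|\psi g|$. Here $\psi$ is bounded and, for each $\eps>0$, satisfies $|\psi|\le\eps$ outside some compact set.
\end{itemize}

\subsection{Prediction Processes and Continuity of the Value}

\begin{definition}[\cite{Ald81,HK84}]
Put $\cZ_0=\cK^I$ and $\cZ_{r+1}=\cP(\cZ_r)^I$. The rank $r$ prediction process of $\X\in\FP$ is the $\cZ_r$--valued random variable given by
$$
\hat X^0=X,\qquad \hat X^{r+1}_k=\PP[\hat X^r\in\cdot\,|\,\cF_k].
$$
The topology $\hat\tau_r$ is the one induced by the map $\X\mapsto\mathrm{Law}(\hat X^r)\in\cP(\cZ_r)$.
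\end{definition}

Outside Appendix \ref{app:general} we need only $\hat X=\hat X^1$ and $\hat\tau_1$, the topology of extended weak convergence. Recall that $v(\X)=\E[U_0]$ for the Snell envelope
\begin{equation}\label{eq:snell}
U_N=\gamma(X_N),\qquad U_k=\max\{\gamma(X_k),\E[U_{k+1}|\cF_k]\}.
\end{equation}
Indeed, $U$ is a supermartingale above $\gamma(X)$, and a martingale until it first meets $\gamma(X)$.

\begin{theorem}\label{thm:continuity}
If $\X^n\in\FP$ converges to $\X\in\Lambda$ in $\hat\tau_1$, then $v(\X^n)\to v(\X)$.
\end{theorem}

\begin{proof}
Let $f_0,\dots,f_N\in C(\cK^I)$ with $f_N(x)=\gamma(x_N)$. For $\Y\in\FP$ define the residual
$$
\rho(\Y)=\sum_{k<N}\E\big|f_k(Y)-\max\{\gamma(Y_k),\hat Y_k(f_{k+1})\}\big| .
$$
Let $U$ be the Snell envelope of $\Y$. The map $\max\{a,\cdot\}$ is $1$--Lipschitz, and conditional expectation contracts $L^1$. So $\E|U_k-f_k(Y)|$ is at most $\E|U_{k+1}-f_{k+1}(Y)|$ plus the $k$--th term of $\rho(\Y)$. Summing over $k$ gives
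\begin{equation}\label{eq:residual}
|v(\Y)-\E f_0(Y)|\le\rho(\Y).
\end{equation}
Since $f(Y)=\hat Y_N(f)$ for every $f\in C(\cK^I)$, both $\E f_0(Y)$ and $\rho(\Y)$ are expectations of fixed continuous functions of $\hat Y$. They are therefore $\hat\tau_1$--continuous. Applying \eqref{eq:residual} to $\X^n$ and to $\X$, we get
$$
\limsup_n|v(\X^n)-v(\X)|\le2\rho(\X).
$$
Now let $\eps>0$ and choose $f_{N-1},\dots,f_0$ in this order. As the filtration of $\X$ is natural, $\max\{\gamma(X_k),\hat X_k(f_{k+1})\}$ is a bounded Borel function of $X$. It is thus within $\eps/N$ in $L^1$ of $f_k(X)$ for some continuous $f_k$. This gives $\rho(\X)\le\eps$.
\end{proof}

\subsection{Higher Rank Signatures and Distribution Regression}

For a Hilbert space $\cH$ let $\mathbf T(\cH)$ be the Hilbert direct sum of the Hilbert tensor powers $(\R\oplus\cH)^{\otimes n}$, $n\ge0$.

\begin{definition}
For a path $x=(x_0,\dots,x_k)$ in $\cH$ with $k\le N$, put $\Delta_jx=(t_j-t_{j-1},x_j-x_{j-1})$, where $t_{-1}=0$ and $x_{-1}=0$. Let $\bar x:[0,k+1]\to\R\oplus\cH$ start at $0$ and have velocity $\Delta_jx$ on $(j,j+1)$. Set
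$$
S_s(x)=\Big(\int_{0<s_1<\dots<s_n<s}d\bar x_{s_1}\otimes\dots\otimes d\bar x_{s_n}\Big)_{n\ge0}\in\mathbf T(\cH),
$$
the term $n=0$ being $1$. The signature of $x$ is $S(x)=S_{k+1}(x)$. The rank $r+1$ signature is defined on $\cZ_r$ by
$$
S^1=S,\qquad S^{r+1}(\mu)=S\big(\mu_0(S^r),\dots,\mu_N(S^r)\big)\quad(r\ge1).
$$
Finally, $\Phi_{r+1}(\X)=\E[S^{r+1}(\hat X^r)]$ and $D_{r+1}(\X,\Y)=\|\Phi_{r+1}(\X)-\Phi_{r+1}(\Y)\|$.
\end{definition}

By Chen's identity $S(x)=\exp_\otimes(\Delta_0x)\cdots\exp_\otimes(\Delta_kx)$, so these are the objects of \cite[Definitions 2.7 and 2.9]{HLLLS23}. We abbreviate $\Phi=\Phi_2$ and $D=D_2$, in agreement with \eqref{eq:Phi}.

\begin{theorem}\label{thm:metric}
For every $r\ge0$ the range of $\Phi_{r+1}$ is relatively compact, and the pseudometric $D_{r+1}$ induces $\hat\tau_r$ on $\FP$.
\end{theorem}

The next statement is the density theorem \cite[Theorem 2.14]{HLLLS23}. Both theorems are proved in Appendix \ref{app:proofs}.

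\begin{theorem}\label{thm:density}
Let $\sigma>0$ and $K(\X,\Y)=\exp(-\sigma^2D(\X,\Y)^2)$. Every $g\in C_b(\Lambda,\hat\tau_1)$, and in particular $g=v$, is the limit of a sequence of finite sums $\sum_ja_jK(\cdot,\Y^j)$ with $\Y^j\in\Lambda$, uniformly on compact sets and in the strict topology. Thus the reproducing kernel Hilbert space of $K$ is strictly dense in $C_b(\Lambda,\hat\tau_1)$.
\end{theorem}

\section{Algorithm}\label{sec:algorithm}

\subsection{Empirical Estimation of the Rank 2 Expected Signature}\label{sec:estimation}

Fix $\lambda_m>0$ with $\lambda_m\to0$ and $m\lambda_m\to\infty$. Fix also $B$ with $\|S(x_{\le k})\|\le B$ for all $x\in\cK^I$ and all $k$. Given a sample $\bx=(x^1,\dots,x^m)$, form the $m\times m$ matrices
$$
G_k=\big(\langle S(x^i_{\le k}),S(x^j_{\le k})\rangle\big)_{i,j},\qquad A_k=G_k(G_k+m\lambda_m\Id)^{-1}.
$$
The matrix $A_k$ maps responses to their fitted values in ridge regression on the signature of the past. Let $\Pi(h)=Bh/\max\{B,\|h\|\}$ be the projection onto the ball of radius $B$, which is $1$--Lipschitz. We set
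\begin{equation}\label{eq:Phihat}
\widehat M^i_k=\Pi\Big(\sum_{j}(A_k)_{ij}S(x^j)\Big),\qquad
\widehat\Phi(\bx)=\frac1m\sum_{i}S(\widehat M^i_0,\dots,\widehat M^i_N),
\end{equation}
and $\widehat D(\bx,\by)=\|\widehat\Phi(\bx)-\widehat\Phi(\by)\|$ for two samples of any sizes.

Now let $\X\in\Lambda$ and let the $x^i$ be independent copies of $X$. For a random variable $W=w(X)$ in a Hilbert space, write $[W]=(w(x^1),\dots,w(x^m))$ for its array of sample values. Matrices act on arrays by $(AV)^i=\sum_jA_{ij}V^j$, and we measure random arrays by
$$
\|V\|_m^2=\frac1m\sum_i\E\|V^i\|^2,\qquad\text{so that}\qquad\|[W]\|_m=\|W\|_{L^2}.
$$
The following two statements are proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:ridge}
If $W=w(X)$ is square integrable, then $\big\|A_k[W]-[\E(W|\cF_k)]\big\|_m\to0$ for every $k$.
\end{lemma}

\begin{theorem}\label{thm:consistency}
For every $\X\in\Lambda$ we have $\E\|\widehat\Phi(\bx)-\Phi(\X)\|^2\to0$ as $m\to\infty$. Consequently, if $\by$ is an i.i.d.\ sample from $\Y\in\Lambda$, then $\widehat D(\bx,\by)\to D(\X,\Y)$ in $L^2$ as both sample sizes grow.
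\end{theorem}

\begin{remark}\label{rem:clip}
The signature is Lipschitz on bounded sets but can grow exponentially. The projection $\Pi$ is what lets $L^2$ convergence pass through it. We make no claim about the estimator without $\Pi$ considered in \cite[Theorems 3.3 and 3.4]{HLLLS23}, which Proposition \ref{prop:main} does not need. Those theorems ask that $\lambda_m$ decay more slowly than $m^{-1/2}$; here more slowly than $m^{-1}$ is enough.
\end{remark}

\subsection{Reduction to PDEs}\label{sec:pde}

For two paths $x,y$ in a Hilbert space, consider the Goursat problem of \cite{SCFLY21},
\begin{equation}\label{eq:goursat}
\frac{\partial^2u}{\partial s\,\partial s'}=c\,u,\qquad u(0,\cdot)=u(\cdot,0)=1,
\end{equation}
where $c=\langle\Delta_kx,\Delta_ly\rangle$ on the cell $(k,k+1)\times(l,l+1)$. By Lemma \ref{lem:signature}(3) its solution satisfies $u(k+1,l+1)=\langle S(x_{\le k}),S(y_{\le l})\rangle$. Hence $\widehat D(\bx,\by)$ is computed exactly by the following steps.
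\begin{enumerate}
\item Solve \eqref{eq:goursat} for every pair $x,y$ of paths from the two samples, with coefficient
$$
(t_k-t_{k-1})(t_l-t_{l-1})+\langle x_k-x_{k-1},y_l-y_{l-1}\rangle_{\R^d}.
$$
This gives the matrices $G_k$ of both samples and the matrix $C=(\langle S(x^i),S(y^j)\rangle)_{i,j}$.
\item For each sample, let $P_k$ be $A_k$ with its $i$--th row multiplied by $B/\max\{B,(A_kG_NA_k)_{ii}^{1/2}\}$, and let $P_{-1}=0$. Then $\widehat M^i_k=\sum_j(P_k)_{ij}S(x^j)$.
\item For all $i,j$ solve \eqref{eq:goursat} for the paths $\widehat M^i(\bx)$ and $\widehat M^j(\by)$. The coefficient is
$$
(t_k-t_{k-1})(t_l-t_{l-1})+\big((P^{\bx}_k-P^{\bx}_{k-1})\,C\,(P^{\by}_l-P^{\by}_{l-1})^\top\big)_{ij}.
$$
The average over $i,j$ of the values $u(N+1,N+1)$ is $\langle\widehat\Phi(\bx),\widehat\Phi(\by)\rangle$.
\item Repeat step (3) for the pairs $(\bx,\bx)$ and $(\by,\by)$, and expand $\|\widehat\Phi(\bx)-\widehat\Phi(\by)\|^2$.
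\end{enumerate}

\section{Summary and Future Work}\label{sec:summary}

Two observations carry the proof.
\begin{itemize}
\item The Snell envelope nests $N$ conditional expectations, but checking a candidate for it takes only one at a time. For a natural filtration there are good candidates among the continuous functions of the path. This is why rank $2$ suffices.
\item The empirical feature \eqref{eq:Phihat} uses the regression only at the sample paths, where it is a contraction. No bound on its error at new paths is required.
\end{itemize}
The argument gives no rate of convergence. Nor does it show that kernel ridge regression on a prescribed set of training models finds suitable coefficients in \eqref{eq:vhat}. It would be useful to identify classes of models for which these two questions can be answered.

\appendix

\section{Basic Facts on Signatures}\label{app:signature}

A continuous map $\varphi$ from a compact metric space $\cZ$ to a Hilbert space is called \emph{universal} if the functions $\langle\ell,\varphi(\cdot)\rangle$ are uniformly dense in $C(\cZ)$.

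\begin{lemma}\label{lem:signature}
On paths $x=(x_0,\dots,x_k)$ in a Hilbert space $\cH$ the following hold.
\begin{enumerate}
\item $S$ is bounded and Lipschitz on bounded sets.
\item $S$ is universal on every compact set.
\item $u(s,s')=\langle S_s(x),S_{s'}(y)\rangle$ is the unique continuous solution of \eqref{eq:goursat}, read in the integral form $u(s,s')=1+\int_0^s\int_0^{s'}cu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that the velocities of $\bar x$ and $\bar y$ are bounded by $L$ and differ by at most $\delta$. Level $n$ of $S(x)$ has norm at most $L^n(k+1)^n/n!$. By telescoping, level $n$ of $S(x)-S(y)$ has norm at most $n\delta L^{n-1}(k+1)^n/n!$. Sum over $n$.

(2) For a word $w=e_1\dots e_n$ with letters in $\R\oplus\cH$ put $J_w(s)=\langle e_1\otimes\dots\otimes e_n,S_s(x)\rangle$. Then $J_\emptyset=1$ and $dJ_{we}=J_w\,d\langle e,\bar x\rangle$. The product rule
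$$
d(J_{we}J_{w'e'})=J_wJ_{w'e'}\,d\langle e,\bar x\rangle+J_{we}J_{w'}\,d\langle e',\bar x\rangle
$$
shows, by induction on the total length of the words, that a product of two $J$'s is a sum of $J$'s, with words not depending on $x$ or $s$. So the functions $x\mapsto J_w(k+1)$ span an algebra containing the constants.

For $h\in\cH$, the word made of $n$ letters $(1,0)$ followed by $(0,h)$ gives $\frac1{n!}\int t^n\,\nu(dt)$. Here $\nu$ is the signed measure on $[0,t_k]$ for which $t\mapsto\nu([0,t])$ interpolates the values $\langle h,x_j\rangle$ at the times $t_j$ linearly. These moments determine $\nu$, and hence every $\langle h,x_j\rangle$. So the algebra separates paths, and Stone--Weierstrass applies.

(3) We have $S_s(x)=1+\int_0^sS_a(x)\otimes d\bar x_a$, where the integral has no level $0$ term. Taking the inner product with the same identity for $y$ gives the integral equation. By iteration, the difference $q$ of two solutions satisfies $|q(s,s')|\le\|q\|_\infty(\|c\|_\infty ss')^n/n!^2$ for all $n$, so $q=0$.
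\end{proof}

\section{Universal Feature Maps and Gaussian Sums}\label{app:features}

\begin{lemma}\label{lem:embedding}
If $\varphi$ is universal on $\cZ$, then $\mu\mapsto\mu(\varphi)$ is a homeomorphism of $\cP(\cZ)$ onto a compact set.
\end{lemma}

\begin{proof}
The map is injective by universality. If $\mu_n\to\mu$, then
$$
\|\mu_n(\varphi)-\mu(\varphi)\|^2=\iint\langle\varphi(z),\varphi(z')\rangle\,(\mu_n-\mu)(dz)\,(\mu_n-\mu)(dz')\to0,
$$
because products of weakly convergent probability measures converge weakly. So the map is a continuous injection of a compact space.
\end{proof}

Fix $\sigma>0$. A \emph{Gaussian sum with centres in} $\cR\subset\cH$ is a finite sum $\sum_ja_j\exp(-\sigma^2\|\cdot-h_j\|^2)$ with $a_j\in\R$ and $h_j\in\cR$.

\begin{lemma}\label{lem:gauss}
If $\cR$ is relatively compact, then Gaussian sums with centres in $\cR$ are uniformly dense in $C(\overline\cR)$.
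\end{lemma}

\begin{proof}
The map $\varphi(h)=e^{-\sigma^2\|h\|^2}\big(\sqrt{(2\sigma^2)^n/n!}\;h^{\otimes n}\big)_{n\ge0}$ satisfies $\langle\varphi(h),\varphi(h')\rangle=e^{-\sigma^2\|h-h'\|^2}$. In particular it is continuous and $\|\varphi\|=1$. The functions $\langle\ell,\varphi(\cdot)\rangle$ include $e^{-\sigma^2\|\cdot\|^2}p$ for every polynomial $p$ in finitely many continuous linear functionals. By Stone--Weierstrass they are dense in $C(\overline\cR)$. Their values on $\overline\cR$ do not change if $\ell$ is projected onto the closed span of $\varphi(\cR)$. Approximate the projected vector by a finite sum $\sum_ja_j\varphi(h_j)$.
\end{proof}

In the next lemma, $\cR$ will be the set of true features and $\cR_m$ the set of features at which the $m$--th approximation is evaluated.

\begin{lemma}\label{lem:approx}
Let $\cR,\cR_1,\cR_2,\dots$ be nonempty relatively compact subsets of $\cH$, and let $g\in C_b(\cR)$. There are Gaussian sums $F_m$, with centres in $\cR_m$ and bounded by $\|g\|_\infty+1$ on $\cR_m$, with the following property. For all $h\in\cR$ and $\eps>0$ there are $\delta>0$ and $m_0$ such that
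\begin{equation}\label{eq:local}
|F_m(h')-g(h)|\le\eps\qquad\text{if }m\ge m_0,\ h'\in\cR_m,\ \|h'-h\|<\delta.
\end{equation}
\end{lemma}

\begin{proof}
Take a dense sequence $(b_j)$ in $\cR$ and define continuous functions on $\cH$ by
$$
g_m(h')=\frac{\sum_{j\le m}g(b_j)\,e^{-m\|h'-b_j\|}}{\sum_{j\le m}e^{-m\|h'-b_j\|}} .
$$
They are bounded by $\|g\|_\infty$. By Lemma \ref{lem:gauss}, choose $F_m$ within $1/m$ of $g_m$ on $\cR_m$.

Given $h$ and $\eps$, choose $\delta$ such that $|g(b)-g(h)|\le\eps/2$ for all $b\in\cR$ with $\|b-h\|<4\delta$. Choose $j_0$ with $\|b_{j_0}-h\|<\delta$. Let $m\ge j_0$ and $\|h'-h\|<\delta$. The denominator of $g_m(h')$ is at least $e^{-2m\delta}$, while each $b_j$ with $\|b_j-h\|\ge4\delta$ has weight at most $e^{-3m\delta}$. Hence
\begin{equation}\label{eq:average}
|g_m(h')-g(h)|\le\eps/2+2\|g\|_\infty\,m\,e^{-m\delta},
\end{equation}
and \eqref{eq:local} follows.
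\end{proof}

\section{Optimal Stopping with a General Filtration}\label{app:general}

With rank $N+1$ in place of rank $2$, the same lemmas give the extension described in \cite[Appendix C]{HLLLS23}. Nothing in this appendix is used elsewhere. The continuity and compactness statements in the proof are known from \cite{BBP21}.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item Finite sums $\sum_ja_j\exp(-\sigma^2D_{N+1}(\cdot,\Y^j)^2)$ with $\Y^j\in\FP$ are uniformly dense in $C_b(\FP,\hat\tau_N)$, and this space contains $v$. For approximation on a subclass, such as $\Lambda$, the $\Y^j$ may be taken in that subclass.
\item Proposition \ref{prop:main} holds for all $\X\in\FP$ whose filtration is generated by a process $\xi$ with values in a fixed compact set $\cK'\subset\R^{d'}$. The samples now consist of copies of $(X,\xi)$, and there are $N+1$ families of PDEs.
\end{enumerate}
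\end{theorem}

Compactness of $\cK'$ is no restriction, since applying $\arctan$ to each coordinate of $\xi$ preserves the filtration.

\begin{proof}
(1) Since $f(\hat X^r)=\hat X^{r+1}_N(f)$ for $f\in C(\cZ_r)$, each $\gamma(X_k)$ is a fixed continuous function of $\hat X^r$, for every $r$. If $U_{k+1}=f(\hat X^r)$, then $U_k=\max\{\gamma(X_k),\hat X^{r+1}_k(f)\}$ by \eqref{eq:snell}. By induction $U_0$ is a fixed continuous function of $\hat X^N$, so $v$ is $\hat\tau_N$--continuous.

Next, any sequence in $\FP$ has a subsequence along which the joint laws of $(\hat X^0,\dots,\hat X^N)$ converge to a law $Q$ on the compact space $\cZ_0\times\dots\times\cZ_N$. Let $z^0,\dots,z^N$ be the coordinates, and let $\mathcal G_k$ be generated by the $z^r_j$ with $r\le N$ and $j\le k$. Let $\chi$ be a continuous function of these generators, let $r<N$ and let $f\in C(\cZ_r)$. The continuous function $\big(f(z^r)-z^{r+1}_k(f)\big)\chi$ has mean zero under each of the joint laws, hence under $Q$. Thus $z^{r+1}_k=Q[z^r\in\cdot\,|\,\mathcal G_k]$. So $z^N$ is the rank $N$ prediction process of $z^0$ for $Q$ and $(\mathcal G_k)$, and the subsequence converges in $\hat\tau_N$.

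By Theorem \ref{thm:metric} the range of $\Phi_{N+1}$ is therefore compact, and every $g\in C_b(\FP,\hat\tau_N)$ is a continuous function of $\Phi_{N+1}$. Apply Lemma \ref{lem:gauss} to the image of $\FP$, or of the subclass.

(2) Build the matrices $A_k$ from the sample paths of $\xi$. The variables $W_r=S^r(\hat X^{r-1})$ are bounded functions of $\xi$ and satisfy $W_{r+1}=S\big((\E[W_r|\cF_k])_{k\le N}\big)$. Let $\Pi_r$ be the projection onto a centred ball containing $S^r(\cZ_{r-1})$, and set
$$
V_1^i=S(x^i),\qquad V_{r+1}^i=S\Big(\big(\Pi_r((A_kV_r)^i)\big)_{k\le N}\Big).
$$
Since $A_k$ is a contraction,
$$
\big\|A_kV_r-[\E(W_r|\cF_k)]\big\|_m\le\big\|V_r-[W_r]\big\|_m+\big\|A_k[W_r]-[\E(W_r|\cF_k)]\big\|_m .
$$
Lemma \ref{lem:ridge} for $\xi$ and Lemma \ref{lem:signature}(1) now give $\|V_r-[W_r]\|_m\to0$ by induction on $r$. By the law of large numbers, $\frac1m\sum_iV^i_{N+1}\to\Phi_{N+1}(\X)$ in $L^2$. This average is a continuous function of the sample, so the proof of Proposition \ref{prop:main} applies with it in place of $\widehat\Phi$ and with $\cR=\Phi_{N+1}(\FP)$. Steps (2) and (3) of Section \ref{sec:pde}, with the Gram matrices of the $V_r^i$ in place of $G_N$ and $C$, produce those of the $V_{r+1}^i$.
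\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
By Lemma \ref{lem:signature}, $S^1$ is universal on $\cZ_0$. Suppose that $S^r$ is universal on $\cZ_{r-1}$. By Lemma \ref{lem:embedding}, $\mu\mapsto(\mu_k(S^r))_{k\le N}$ is a homeomorphism of $\cZ_r$ onto a compact set of paths. By Lemma \ref{lem:signature} again, $S^{r+1}$ is universal on $\cZ_r$. Hence, for every $r\ge0$, Lemma \ref{lem:embedding} shows that $\pi\mapsto\pi(S^{r+1})$ is a homeomorphism of $\cP(\cZ_r)$ onto a compact set. It maps $\mathrm{Law}(\hat X^r)$ to $\Phi_{r+1}(\X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
The function $v$ is bounded, and it is continuous on $\Lambda$ by Theorem \ref{thm:continuity}. By Theorem \ref{thm:metric}, any $g\in C_b(\Lambda,\hat\tau_1)$ may be regarded as a bounded continuous function on the relatively compact set $\cR=\Phi(\Lambda)$. Apply Lemma \ref{lem:approx} with $\cR_m=\cR$. The functions $F_m\circ\Phi$ are sums of the required form.

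By \eqref{eq:local} and the continuity of $g$, each point of $\cR$ has a neighbourhood in $\cR$ on which $|F_m-g|\le2\eps$ for all large $m$. A finite cover gives uniform convergence on compact sets. If $\psi$ is bounded and $|\psi|\le\eps$ outside a compact subset of $\Lambda$, it follows that
$$
\limsup_m\,\sup_{\Lambda}|\psi\cdot(F_m\circ\Phi-g)|\le\eps\,(2\|g\|_\infty+1).
$$
This proves strict convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
Write $A=A_k$, $G=G_k$ and $\lambda=\lambda_m$. The symmetric matrix $A$ has its eigenvalues in $[0,1]$. So the linear maps $W\mapsto A[W]-[\E(W|\cF_k)]$ have norm at most $2$ from $L^2$ to $\|\cdot\|_m$, for every $m$. It therefore suffices to prove the claim on a set with dense linear span in $L^2$.

Bounded real variables times fixed vectors form such a set, so we may take $W$ real and bounded. Split it as $(W-\E(W|\cF_k))+\E(W|\cF_k)$. By Lemma \ref{lem:signature}(2) and the density of continuous functions in $L^2$, the second part is an $L^2$ limit of variables $\langle\ell,S(X_{\le k})\rangle$. Two cases remain.

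\textit{Case 1: $W$ is bounded and $\E(W|\cF_k)=0$.} Given $x^1_{\le k},\dots,x^m_{\le k}$, the matrix $A$ is fixed and the entries of $[W]$ are independent and centred. Since $\tr A^2\le\tr A\le\tr G/(m\lambda)\le B^2/\lambda$,
$$
\|A[W]\|_m^2\le\frac{\|W\|_\infty^2}{m}\,\E\tr A^2\le\frac{\|W\|_\infty^2B^2}{m\lambda}\to0 .
$$

\textit{Case 2: $W=\langle\ell,S(X_{\le k})\rangle$.} Here $[\E(W|\cF_k)]=[W]=L\ell$, where the operator $L:h\mapsto(\langle h,S(x^i_{\le k})\rangle)_{i\le m}$ into Euclidean $\R^m$ satisfies $LL^*=G$. Since $(\Id-A)G=m\lambda A$, we have in operator norm
$$
\|(\Id-A)L\|^2=\|(\Id-A)G(\Id-A)\|=m\lambda\|A(\Id-A)\|\le m\lambda .
$$
Hence $\|A[W]-[W]\|_m^2\le\lambda\|\ell\|^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Let $M_k=\E[S(X)|\cF_k]$, and let $M^i$ be the value of the path $M=(M_k)_{k\le N}$ at $x^i$. As $\|M_k\|\le B$, the projection $\Pi$ fixes $M_k$. So Lemma \ref{lem:ridge} with $W=S(X)$ gives $\|\widehat M_k-[M_k]\|_m\to0$ for every $k$. The paths $\widehat M^i$ and $M^i$ stay in the ball of radius $B$, and $S$ is Lipschitz on such paths. Therefore
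$$
\E\Big\|\widehat\Phi(\bx)-\frac1m\sum_iS(M^i)\Big\|^2\le\frac1m\sum_i\E\|S(\widehat M^i)-S(M^i)\|^2\to0 .
$$
The $S(M^i)$ are bounded and i.i.d.\ with mean $\Phi(\X)$, so their average converges to $\Phi(\X)$ in $L^2$. The claim on $\widehat D$ follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Theorems \ref{thm:continuity} and \ref{thm:metric}, $v=g\circ\Phi$ on $\Lambda$ for a bounded continuous function $g$ on the relatively compact set $\cR=\Phi(\Lambda)$. The map $\widehat\Phi$ is continuous on $(\cK^I)^m$, so its range $\cR_m$ is compact. Let $F_m$ be given by Lemma \ref{lem:approx}, and put
$$
\hat v_m(\bx)=F_m(\widehat\Phi(\bx)).
$$
Every centre of $F_m$ equals $\widehat\Phi(\by)$ for some $\by\in(\cK^I)^m$, so $\hat v_m$ has the form \eqref{eq:vhat}. It does not depend on $\X$.

(1) Given $\X\in\Lambda$ and $\eps>0$, apply \eqref{eq:local} at $h=\Phi(\X)$. For $m\ge m_0$,
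$$
\PP\big(|\hat v_m(\bx)-v(\X)|>\eps\big)\le\PP\big(\|\widehat\Phi(\bx)-\Phi(\X)\|\ge\delta\big),
$$
and the right side tends to $0$ by Theorem \ref{thm:consistency}.

(2) Each of the finitely many distances in \eqref{eq:vhat} is computed as in Section \ref{sec:pde}.
\end{proof}

\begin{remark}
If one does not insist on the Gaussian form \eqref{eq:vhat}, the proof gives an estimator with explicit weights. Take training models $\Y^j\in\Lambda$ whose features $b_j=\Phi(\Y^j)$ are dense in $\cR$. At stage $m$, draw from each $\Y^j$, $j\le m$, a sample $\by^j$ so large that $\PP(\|\widehat\Phi(\by^j)-b_j\|>1/m)\le m^{-2}$. Then, for every $\X\in\Lambda$,
$$
\frac{\sum_{j\le m}v(\Y^j)\,e^{-m\widehat D(\bx,\by^j)}}{\sum_{j\le m}e^{-m\widehat D(\bx,\by^j)}}\longrightarrow v(\X)\quad\text{in probability.}
$$
Indeed, with probability at least $1-1/m$ every weight is within a factor $e$ of the corresponding weight in $g_m(\widehat\Phi(\bx))$. This only multiplies the last term of \eqref{eq:average} by $e^2$.
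\end{remark}

\end{document}
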